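\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\begin{frontmatter}

\title{Kendall's tau and Spearman's rho for two classes of asymmetric copulas
from one bivariate normal computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lu's formulas for Kendall's tau and Spearman's rho of
normal location-scale mixture copulas and skew-normal scale mixture copulas.
The two classes are normal mixtures of the same kind, and each coefficient is
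determined by the signs of two projections of a sample of size three. One
bivariate normal computation therefore yields all four rank correlations, and
the $4\times4$ and $5\times5$ matrices in the skew-normal formulas are read off
as inner products. The proof allows any mixing distribution and includes the
singular cases $\rho=\pm1$. It also recovers the conditions under which the
values $\pm1$ are attained.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Kendall's tau and Spearman's rho describe how often two variables order a sample
in the same way. When the marginals are continuous, both are functionals of the
copula $C$ (see \cite[Chapter~5]{Nelsen}):
\begin{equation}\label{eq:def}
\tau=4\int_{[0,1]^2}C\,\mathrm dC-1,
\qquad
\rho_S=12\int_{[0,1]^2}C(u_1,u_2)\,\mathrm du_1\,\mathrm du_2-3.
\end{equation}
Under elliptical symmetry, Kendall's tau obeys an arcsine formula \cite{LMS}.
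Heinen and Valdesogo computed Spearman's rho for normal scale mixtures
\cite{HV20}, and both coefficients for the skew-normal distribution \cite{HV22}.
Kendall's tau for a mixture of two bivariate normal distributions is given in
\cite[Proposition~20]{BRS}.

Lu \cite[Theorems~1 and~2]{Lu} obtained both coefficients for
\emph{normal location-scale mixtures} and for \emph{skew-normal scale mixtures},
which between them contain the generalized hyperbolic and the
Azzalini--Capitanio skew-$t$ models. Lu's proof, the only one we know in this
generality, treats each class and each coefficient separately. For the second
class it rests on two orthant-probability lemmas, proved by applying block linear
maps to normal vectors of dimensions six and seven
\cite[Lemmas~4 and~5]{Lu}. Two further computations of conditional normal
distributions then reduce the answers to bivariate form
\cite[Corollary~2]{Lu}.

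In this paper, we prove both theorems and the corollary from a single lemma.
There are two simplifications. First, we split off the half-normal part of a
skew-normal vector \emph{before} taking independent copies. The two classes then
have the same form, and their bivariate formulas are two substitutions into one
identity. Second, we compute both coefficients on the same three observations,
and write each comparison of two observations as a projection on one of two unit
vectors $a_1,a_2\in\RR^3$. Kendall's tau uses the pair $(a_1,a_1)$ and Spearman's
rho the pair $(a_1,a_2)$. Every mixing variable in Lu's formulas is an inner
product with $a_1$ or $a_2$, and no matrix has to be multiplied or inverted.
The argument applies unchanged at $\rho=\pm1$, values that are allowed in Lu's
theorems but not in the two orthant-probability lemmas.

The formulas are Lu's, and the tools are known; our contribution is the shorter
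derivation. Expressing rank correlations through two or three observations is
classical \cite{Kruskal}. Conditioning on the mixing variables is also the first
step in \cite{Lu}, and for the first class alone our only saving is to treat the
two coefficients at once. The half-normal decomposition of the multivariate
skew-normal distribution is due to Azzalini and Dalla Valle \cite{ADV}. The common
representation in Section~\ref{sec:common} is, up to notation, the generalized
normal mixture of Arellano-Valle and Azzalini \cite{AA}.

Section~\ref{sec:classes} defines the two classes and puts them in common form.
The results are stated in Sections~\ref{sec:MN} and~\ref{sec:MSN}, discussed in
Section~\ref{sec:conclusion}, and proved in Section~\ref{sec:proofs}.

Our notation largely follows \cite{Lu}. For $r\in[-1,1]$, $\varrho(r)$ is the
$2\times2$ correlation matrix with off-diagonal entry $r$. The cdf of
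$\mathrm N(0,\Sigma)$ on $\RR^d$ is $\Phi_d(\,\cdot\,;\Sigma)$, where $\Sigma$ may
be singular, and $\Phi_2(x_1,x_2;r)$ refers to $\Sigma=\varrho(r)$. The standard
normal cdf is $\Phi$, and a half-normal variable is the absolute value of a
standard normal one. A dot denotes the inner product of $\RR^3$. Throughout, $F$
is an arbitrary distribution on $(0,\infty)$, the variables $W_1,W_2,W_3$ are
i.i.d.\ with distribution $F$, and, for $j\in\{1,2\}$,
\begin{equation}\label{eq:V}
V_j=\sqrt{\frac{W_j}{W_j+W_3}},\qquad
V_j^-=-\sqrt{\frac{W_3}{W_j+W_3}},\qquad
V_3=V_1^-V_2^-=\frac{W_3}{\sqrt{(W_1+W_3)(W_2+W_3)}}.
\end{equation}

\section{The two classes of copulas}\label{sec:classes}

Fix $\rho\in[-1,1]$, and let $W\sim F$ and
$Z=(Z_1,Z_2)^\top\sim\mathrm N(0,\varrho(\rho))$ be independent.

\subsection{Normal location-scale mixture copulas}

In the first class, the mixing variable shifts the mean in a direction $\beta$.

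\begin{definition}\label{def:MN}
For $\beta\in\RR^2$, we write $C_{\mathrm{mn}}(\rho,\beta,F)$ for the copula of
$W\beta+\sqrt W Z$.
\end{definition}

\subsection{Skew-normal scale mixture copulas}

For $\alpha\in\RR^2$ and a standard normal $\varepsilon$ independent of $(W,Z)$,
put
\begin{equation}\label{eq:delta}
U=\frac{\alpha^\top Z+\varepsilon}{\sqrt{1+\alpha^\top\varrho(\rho)\alpha}},
\qquad
\delta=\Cov(Z,U)=\frac{\varrho(\rho)\alpha}{\sqrt{1+\alpha^\top\varrho(\rho)\alpha}}.
\end{equation}
The variable $U$ is standard normal and $\PP\{U>0\mid Z\}=\Phi(\alpha^\top Z)$.
Given $U>0$, the vector $Z$ thus has density $2\Phi(\alpha^\top z)$ with respect
to $\mathrm N(0,\varrho(\rho))$. This is the skew-normal distribution
$\mathrm{SN}(0,\varrho(\rho),\alpha)$, with the same meaning at $\rho=\pm1$ as in
\cite[Remark~8]{Lu}.

\begin{definition}\label{def:MSN}
For $\alpha\in\RR^2$, we write $C_{\mathrm{msn}}(\rho,\alpha,F)$ for the copula of
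the conditional distribution of $\sqrt W Z$ given $U>0$.
\end{definition}

Since $U$ is not a function of $Z$, we have $|\delta_i|<1$, and may define
\begin{equation}\label{eq:dagger}
\sigma_i=\sqrt{1-\delta_i^2},\qquad
\alpha_i^\dagger=\frac{\delta_i}{\sigma_i},\qquad
\rho^\dagger=\frac{\rho-\delta_1\delta_2}{\sigma_1\sigma_2}.
\end{equation}

\subsection{A common representation}\label{sec:common}

Consider random vectors of the form
\begin{equation}\label{eq:model}
X=\sqrt W\,(S\gamma+G),\qquad
G\sim\mathrm N(0,\varrho(r))\ \text{ independent of }(W,S),
\end{equation}
where $\gamma\in\RR^2$, $r\in[-1,1]$, and the real random variable $S$ may depend
on $W$. The marginals of $X$ are continuous, being mixtures of nondegenerate
normal distributions. Definition~\ref{def:MN} is the case
\begin{equation}\label{eq:case-MN}
(S,\gamma,r)=(\sqrt W,\beta,\rho).
\end{equation}

For Definition~\ref{def:MSN}, take $G_i=(Z_i-\delta_iU)/\sigma_i$. The vector
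$(G_1,G_2,U)$ is normal with unit variances, $\Cov(G_1,G_2)=\rho^\dagger$ and
$\Cov(G_i,U)=0$. Hence $W$, $U$ and $G$ are independent, and
\[
\sqrt W Z_i/\sigma_i=\sqrt W\,(\alpha_i^\dagger U+G_i).
\]
Conditioning on $U>0$ only replaces $U$ by a half-normal variable, and the
divisors $\sigma_i$ do not affect the copula. So $C_{\mathrm{msn}}(\rho,\alpha,F)$
is the copula of \eqref{eq:model} with
\begin{equation}\label{eq:case-MSN}
(S,\gamma,r)=(Y,\alpha^\dagger,\rho^\dagger),
\qquad Y\text{ half-normal and independent of }W.
\end{equation}

\section{Rank correlations for normal location-scale mixture copulas}
\label{sec:MN}

\subsection{Formulas}

The first result is Theorem~1 of \cite{Lu}.

\begin{theorem}\label{thm:MN}
Let $\rho\in[-1,1]$ and $\beta\in\RR^2$, and put $T_j=(W_j-W_3)/\sqrt{W_j+W_3}$
for $j\in\{1,2\}$. The rank correlations of $C_{\mathrm{mn}}(\rho,\beta,F)$ are
\[
\tau=4\,\EE\,\Phi_2(\beta_1T_1,\beta_2T_1;\rho)-1,
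\qquad
\rho_S=12\,\EE\,\Phi_2(\beta_1T_1,\beta_2T_2;\rho V_3)-3.
\]
\end{theorem}

\subsection{Attainable range}

Skewness in this class excludes at least one of the values $\pm1$, as found in
\cite[Proposition~1~(v), (vi)]{Lu}.

\begin{proposition}\label{prop:MN}
Let $F$ be nondegenerate and $s\in\{-1,1\}$. Each rank correlation of
$C_{\mathrm{mn}}(\rho,\beta,F)$ equals $s$ exactly when $\rho=s$ and
$\beta_2=s\beta_1$. For fixed $\beta\ne0$, its range as $\rho$ varies is therefore
a proper subset of $[-1,1]$.
\end{proposition}

\begin{remark}
Nondegeneracy is mentioned in \cite[Remark~5]{Lu}, although not in the proposition
there. It is needed: if $F$ is a point mass, the copula is Gaussian for every
$\beta$.
\end{remark}

\section{Rank correlations for skew-normal scale mixture copulas}\label{sec:MSN}

\subsection{Formulas}

Using \eqref{eq:V} and \eqref{eq:delta}, define the random matrices
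\[
\mathrm P_\tau=
\begin{bmatrix}
1&\rho&\delta_1V_1&\delta_1V_1^-\\
\rho&1&\delta_2V_1&\delta_2V_1^-\\
\delta_1V_1&\delta_2V_1&1&0\\
\delta_1V_1^-&\delta_2V_1^-&0&1
\end{bmatrix},
\qquad
\mathrm P_S=
\begin{bmatrix}
1&\rho V_3&\delta_1V_1&0&\delta_1V_1^-\\
\rho V_3&1&0&\delta_2V_2&\delta_2V_2^-\\
\delta_1V_1&0&1&0&0\\
0&\delta_2V_2&0&1&0\\
\delta_1V_1^-&\delta_2V_2^-&0&0&1
\end{bmatrix}.
\]
Parts (i) and (ii) below are Corollary~2 and Theorem~2 of \cite{Lu},
respectively. In the formulas for $\tau$ given there, our $(W_1,W_3)$ is called
$(W_2,W_1)$.

\begin{theorem}\label{thm:MSN}
Let $\rho\in[-1,1]$ and $\alpha\in\RR^2$. The rank correlations of
$C_{\mathrm{msn}}(\rho,\alpha,F)$ have the following two forms.
\smallskip

\noindent\emph{(i)} Let $Y_1,Y_2,Y_3$ be i.i.d.\ half-normal and independent of
$(W_1,W_2,W_3)$, and put $H_j=V_jY_j+V_j^-Y_3$ for $j\in\{1,2\}$. Then
\[
\tau=4\,\EE\,\Phi_2(\alpha_1^\dagger H_1,\alpha_2^\dagger H_1;\rho^\dagger)-1,
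\qquad
\rho_S=12\,\EE\,\Phi_2(\alpha_1^\dagger H_1,\alpha_2^\dagger H_2;\rho^\dagger V_3)-3.
\]

\noindent\emph{(ii)} In terms of normal orthant probabilities,
\[
\tau=16\,\EE\,\Phi_4(0;\mathrm P_\tau)-1,
\qquad
\rho_S=96\,\EE\,\Phi_5(0;\mathrm P_S)-3.
\]
\end{theorem}

\subsection{Attainable range}

In this class no value is lost, as found in
\cite[Proposition~3~(iii), (iv)]{Lu}.

\begin{proposition}\label{prop:MSN}
Let $s\in\{-1,1\}$. Each rank correlation of $C_{\mathrm{msn}}(\rho,\alpha,F)$
equals $s$ exactly when $\rho=s$. For fixed $\alpha$ and $F$, its range as $\rho$
varies is $[-1,1]$.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

The resemblance between Theorem~\ref{thm:MN} and Theorem~\ref{thm:MSN}~(i) is
noted in \cite[Remark~7]{Lu}, where the two are reached by separate routes. They
are the cases $S=\sqrt W$ and $S=Y$ of Lemma~\ref{lem:main} below. That lemma
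places no condition on the joint distribution of $(W,S)$, so it also gives both
rank correlations for the other bivariate generalized normal mixtures of
\cite{AA}. We have not revisited the results of \cite{Lu} on monotonicity in the
parameters or on invertibility.

\section{Mathematical proofs}\label{sec:proofs}

\subsection{Useful lemmas}

Let $X^{(1)},X^{(2)},X^{(3)}$ be independent copies of a bivariate vector with
continuous marginals and copula $C$, and set
\[
p_k=\PP\big\{X_1^{(1)}>X_1^{(3)},\ X_2^{(k)}>X_2^{(3)}\big\},\qquad k\in\{1,2\}.
\]
Making the marginals uniform does not change $p_k$, and conditioning on the first
two copies then gives $p_k=\EE\,C(X_1^{(1)},X_2^{(k)})$. These are the two
integrals in \eqref{eq:def}, so
\begin{equation}\label{eq:p}
\tau=4p_1-1,\qquad \rho_S=12p_2-3.
\end{equation}

We copy the variables from which $X$ is built along with $X$. A bold letter
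denotes the vector of the three copies of a scalar variable, as in
$\bs W=(W_1,W_2,W_3)^\top$. Since different copies are independent, for
square-integrable $\xi,\eta$ and fixed $a,b\in\RR^3$ we have
\begin{equation}\label{eq:cov}
\Cov(a\cdot\bs\xi,\ b\cdot\bs\eta)=(a\cdot b)\,\Cov(\xi,\eta).
\end{equation}
Finally, define
\[
a_1=(V_1,0,V_1^-)^\top,\qquad a_2=(0,V_2,V_2^-)^\top.
\]
By \eqref{eq:V}, these are unit vectors that depend only on $\bs W$, and
$a_1\cdot a_2=V_3$.

\begin{lemma}\label{lem:main}
Let $X=\sqrt W\,(\xi_1,\xi_2)^\top$ have continuous marginals, and let
$k\in\{1,2\}$. Then
\begin{equation}\label{eq:proj}
p_k=\PP\{a_1\cdot\bs\xi_1>0,\ a_k\cdot\bs\xi_2>0\}.
\end{equation}
In particular, for $X$ as in \eqref{eq:model},
\begin{equation}\label{eq:main}
p_k=\EE\,\Phi_2\big(\gamma_1\,a_1\cdot\bs S,\ \gamma_2\,a_k\cdot\bs S;\
r\,a_1\cdot a_k\big).
\end{equation}
\end{lemma}

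\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:main}:}]
For $j\in\{1,2\}$ we have
$X_i^{(j)}-X_i^{(3)}=\sqrt{W_j+W_3}\;a_j\cdot\bs\xi_i$, which gives
\eqref{eq:proj}. When $\xi_i=\gamma_iS+G_i$, the event in \eqref{eq:proj} is
\[
\{-a_1\cdot\bs G_1<\gamma_1\,a_1\cdot\bs S,\quad
-a_k\cdot\bs G_2<\gamma_2\,a_k\cdot\bs S\}.
\]
Given $(\bs W,\bs S)$, the right-hand sides are constants. The left-hand sides are
centered and jointly normal, with unit variances and correlation
$r\,a_1\cdot a_k$ by \eqref{eq:cov}. Averaging over $(\bs W,\bs S)$ gives
\eqref{eq:main}.
\end{proof}

The next lemma is used only for the two propositions on attainable ranges. Its
proof quotes one fact \cite[Theorem~3]{EMS}: for continuous marginals, each of
$\tau=1$ and $\rho_S=1$ is equivalent to comonotonicity, and each of $\tau=-1$ and
$\rho_S=-1$ to countermonotonicity.

\begin{lemma}\label{lem:ends}
Let $X$ be as in \eqref{eq:model}, let $T=a_1\cdot\bs S$, and let
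$s\in\{-1,1\}$. Each rank correlation of $X$ equals $s$ exactly when $r=s$ and
$(\gamma_2-s\gamma_1)T=0$ almost surely.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{lem:ends}:}]
By the quoted fact, we need only consider $\tau$. Replacing $X_2$ by $-X_2$
changes the signs of $\tau$, $\gamma_2$ and $r$, so we may take $s=1$. Now
$\tau=1$ means that two copies are almost surely not discordant, that is,
$X^{(1)}-X^{(3)}$ almost surely avoids the open set $D=\{x:x_1x_2<0\}$. Given
$(\bs W,\bs S)$, this difference is a positive multiple of a vector with
distribution $\mathrm N(T\gamma,\varrho(r))$, by the preceding proof. The support
of that distribution is the plane if $|r|<1$, and the line of slope $r$ through
$T\gamma$ if $|r|=1$. It avoids $D$ exactly when it is the diagonal, that is, when
$r=1$ and $T\gamma_1=T\gamma_2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:MN}}

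\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:MN}:}]
Substitute \eqref{eq:case-MN} into \eqref{eq:main}. Here $a_j\cdot\bs S=T_j$, so
\eqref{eq:p} gives both formulas.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:MN}:}]
Apply Lemma~\ref{lem:ends} to \eqref{eq:case-MN}. As $F$ is nondegenerate,
$T=T_1$ is nonzero with positive probability, so the condition becomes $\rho=s$
and $\beta_2=s\beta_1$. The latter equality holds for both signs only if
$\beta=0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:MSN}}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:MSN}:}]
For part (i), substitute \eqref{eq:case-MSN} into \eqref{eq:main}. Here
$a_j\cdot\bs S=H_j$, so \eqref{eq:p} gives both formulas.

For part (ii), take three independent copies of $(W,Z,U)$. Given the event
$\{U_1,U_2,U_3>0\}$, which has probability $1/8$, the three copies of $\sqrt WZ$
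are independent and have the distribution in Definition~\ref{def:MSN}. Hence, by
\eqref{eq:proj},
\[
p_k=8\,\PP\{a_1\cdot\bs Z_1>0,\ a_k\cdot\bs Z_2>0,\ U_1>0,\ U_2>0,\ U_3>0\}.
\]
Given $\bs W$, these five variables are centered and jointly normal. Each $U_j$ is
the inner product of $\bs U$ with a coordinate vector, so \eqref{eq:cov} shows
that their covariance matrix is
\[
\mathrm Q_k=
\begin{bmatrix}
1&\rho\,a_1\cdot a_k&\delta_1a_1^\top\\
\rho\,a_1\cdot a_k&1&\delta_2a_k^\top\\
\delta_1a_1&\delta_2a_k&\mathrm I_3
\end{bmatrix}.
\]
By symmetry about the origin, $p_k=8\,\EE\,\Phi_5(0;\mathrm Q_k)$. For $k=2$ we
have $\mathrm Q_2=\mathrm P_S$. For $k=1$, the second coordinate of $a_1$ is zero,
so $U_2$ is independent of the other four variables, whose covariance matrix is
$\mathrm P_\tau$. Thus $\Phi_5(0;\mathrm Q_1)=\Phi_4(0;\mathrm P_\tau)/2$, and
\eqref{eq:p} gives both formulas.
\end{proof}

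\begin{proof}[\textbf{\upshape Proof of Proposition~\ref{prop:MSN}:}]
If $\rho=s$, then $Z_2=sZ_1$ almost surely, and $\tau=\rho_S=s$. Conversely,
suppose that one of the two coefficients equals $s$, and apply
Lemma~\ref{lem:ends} to \eqref{eq:case-MSN}. Since $T=H_1$ is almost surely
nonzero, we get $\rho^\dagger=s$ and $\alpha_2^\dagger=s\alpha_1^\dagger$. By
\eqref{eq:dagger}, this gives $\delta_2=s\delta_1$ and
$\rho=\delta_1\delta_2+\sigma_1\sigma_2\rho^\dagger=s(\delta_1^2+\sigma_1^2)=s$.

Finally, $\alpha^\dagger$ and $\rho^\dagger$ are continuous in $\rho\in[-1,1]$,
and $\Phi_2$ is continuous on $\RR^2\times[-1,1]$. By
Theorem~\ref{thm:MSN}~(i) and bounded convergence, both coefficients are
continuous in $\rho$, so they take every value between $-1$ and $1$.
\end{proof}

\end{document}
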